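# A SHORT PROOF OF Γ-CONVERGENCE FOR THE LOG-BARRIER RISK MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garreis, Surowiec, and Ulbrich approximate a convex combination $\mathcal R$ of the mean and the conditional value-at-risk by log-barrier risk measures $\mathcal R_\mu$. Their main convergence theorem asserts that $\mathcal R_\mu$ Γ-converges to $\mathcal R$ as $\mu\downarrow0$. We deduce this from a two-sided estimate that follows in a few lines from the definition of $\mathcal R_\mu$. The proof covers the norm and weak topologies of $L^p$. It also covers every topological vector space of integrable random variables on which the $\mathcal R_\mu$ are lower semicontinuous, as the original argument tacitly requires. Some condition on the topology is needed, and the one we use is necessary and sufficient for sequential Γ-convergence. The estimate also gives the rate $O(\mu|\ln\mu|)$ on bounded subsets of $L^1$. Finally, under the original standing assumptions on the data, we recover the convergence of minimizers without requiring the solution map to be completely continuous.

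**Key words.** Risk Measures, Conditional Value-at-Risk, Interior-Point Methods, Gamma Convergence, PDE-Constrained Optimization

**AMS subject classifications.** 49J45, 49J55, 90C15, 90C51.

## 1. Introduction.

When a partial differential equation (PDE) has random inputs, the cost of a decision $z$ is a random variable $G(z)$. A decision maker who wants protection against rare, expensive outcomes is led to the problem

$$\min_{z\in\mathcal Z_{\rm ad}}\ \mathcal R(G(z))+\wp(z),\tag{1.1}$$

with a risk measure $\mathcal R$ and a deterministic cost $\wp$. The usual mixtures of the mean and the conditional value-at-risk are nonsmooth. Garreis, Surowiec, and Ulbrich [7] express such a mixture as the value of an inequality-constrained problem and replace the constraints by a logarithmic barrier with weight $\mu$. They justify the resulting method by proving that the barrier values $\mathcal R_\mu$ Γ-converge to $\mathcal R$ [7, Thm. 6.6]. The convergence of minimizers follows [7, Thm. 6.7].

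Theirs is the only earlier proof known to us. It eliminates the slack variable through the interchange theorem for normal integrands and obtains a scalar regret function in closed form. A long calculation with two derivatives in $\mu$ shows that this function is monotone in $\mu$ [7, App. A]. An auxiliary Γ-limit on $\mathbb R$ and an equi-coercivity argument then give pointwise convergence. A theorem on increasing sequences of lower semicontinuous functionals [4, Prop. 5.4, Rem. 5.5] finishes the proof.

The purpose of this paper is to replace all of these steps by the estimate

$$(1-\mu)\mathcal R(X)+\mu\mathcal R_1(X)+2\mu\ln\mu\ \le\ \mathcal R_\mu(X)\ \le\ \mathcal R(X)+c\mu,\tag{1.2}$$

valid for $X\in L^1$ and $0<\mu<1$ with an explicit constant $c$. The idea is to keep the slack variable. Up to a normalizing constant, the barrier objective is then affine in $\mu$, which gives the lower bound. A single test point gives the upper bound.

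The ingredients are classical. Comparing objectives at two parameter values is a standard device for barrier methods, cf. [5], and the lower bound expresses the concavity of an infimum of affine functions. Other smoothings of risk measures and their consistency are studied by Kouri and Surowiec [8, 9]. Since $\mathcal R_\mu(X)=\mu\mathcal R_1(X/\mu)$, the theorem is also related to the convergence of the perspective of a closed convex function to its recession function; see [10, Cor. 8.5.2] and [6, Lem. 1] for Euclidean spaces. On that route one must still show that $\mathcal R_1$ is closed and convex and identify its recession function. Our proof uses none of these results and no lemma from [7].

One point about the statement needs care. The theorem in [7] is stated for any topological vector space $\mathcal X\subset L^1$. Its proof, however, invokes [7, Prop. 6.1], which requires the $\mathcal R_\mu$ to be lower semicontinuous. With no hypothesis on the topology the assertion is false (Example 4.3). We prove it for every such space on which it is true (Theorem 4.1 and Proposition 4.2).

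Section 2 fixes the notation, and Section 3 proves (1.2). Section 4 derives the Γ-convergence theorem and shows that its hypothesis is sharp. Section 5 treats minimizers.

## 2. Notation and Preliminary Results.

### 2.1. Spaces of Random Variables.

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ with expectation $\mathbb E$, and write $L^p=L^p(\Omega,\mathcal F,\mathbb P)$. Inequalities between random variables hold $\mathbb P$-a.e. The symbol $\mathcal X$ denotes a linear subspace of $L^1$ equipped with a vector topology.

### 2.2. Risk Measures.

Let $0\le a_1<1<a_2$ and $v(s):=\max\{a_1s,a_2s\}$. The associated optimized certainty equivalent [1], cf. also [11], is

$$\mathcal R(X):=\inf_{t\in\mathbb R}\{t+\mathbb E[v(X-t)]\},\qquad X\in L^1.\tag{2.1}$$

Since $s\le v(s)\le s+(a_2-a_1)|s|$, we have

$$\mathbb E[X]\le\mathcal R(X)\le\mathbb E[X]+(a_2-a_1)\|X\|_{L^1}.\tag{2.2}$$

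The function $v$ is convex and $a_2$-Lipschitz, so $\mathcal R$ is convex and $a_2$-Lipschitz on $L^1$. We use the standard fact that closed convex subsets of a Banach space are weakly closed. In particular, $\mathcal R$ is weakly lower semicontinuous on $L^1$.

## 3. Bounds for the Log-Barrier Risk Measure.

Given $X\in L^1$, call $(W,t)\in L^1\times\mathbb R$ *strictly feasible* if

$$Y_i:=W-a_i(X-t)>0,\qquad i=1,2.$$

Set

$$p_1:=\frac{a_2-1}{a_2-a_1},\qquad p_2:=\frac{1-a_1}{a_2-a_1},\qquad \zeta(\mu):=\mu\Big(\ln\frac{\mu}{p_1}+\ln\frac{\mu}{p_2}-2\Big).$$

Then $p_1,p_2>0$, and

$$p_1+p_2=1,\qquad a_1p_1+a_2p_2=1,\qquad \zeta(\mu)=\mu\zeta(1)+2\mu\ln\mu.\tag{3.1}$$

For $\mu>0$, the log-barrier risk measure of [7, Sec. 3] is $\mathcal R_\mu(X):=\inf F_\mu(X,W,t)$, where the infimum runs over strictly feasible pairs and

$$F_\mu(X,W,t):=t+\mathbb E[W]-\mu\,\mathbb E[\ln Y_1+\ln Y_2]+\zeta(\mu).$$

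Because $\ln Y_i\le Y_i\in L^1$, this expression is well defined in $(-\infty,+\infty]$.

**Lemma 3.1.** *Let $X\in L^1$ and $c:=1+\zeta(1)$. Then $\mathbb E[X]\le\mathcal R_1(X)<\infty$, and (1.2) holds for all $\mu\in(0,1)$.*

*Proof.* Let $\mu>0$ and $t\in\mathbb R$, and take $W=v(X-t)+\mu$. Then $Y_1,Y_2\ge\mu$, so

$$\mathcal R_\mu(X)\le t+\mathbb E[v(X-t)]+\mu-2\mu\ln\mu+\zeta(\mu)=t+\mathbb E[v(X-t)]+c\mu.$$

The infimum over $t$ gives the upper bound in (1.2), and also $\mathcal R_1(X)<\infty$.

Now let $(W,t)$ be any strictly feasible pair. The inequality $1+\ln s\le s$ and (3.1) give

$$\ln Y_1+\ln Y_2-\zeta(1)=\sum_{i=1,2}\big(1+\ln(p_iY_i)\big)\le p_1Y_1+p_2Y_2=t+W-X.$$

Hence $F_1(X,W,t)\ge\mathbb E[X]$, and therefore $\mathcal R_1(X)\ge\mathbb E[X]$.

Finally, $W\ge v(X-t)$ implies $t+\mathbb E[W]\ge\mathcal R(X)$. For $0<\mu<1$, it follows from (3.1) that

$$\begin{aligned}
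F_\mu(X,W,t)&=(1-\mu)\big(t+\mathbb E[W]\big)+\mu F_1(X,W,t)+2\mu\ln\mu\\
&\ge(1-\mu)\mathcal R(X)+\mu\mathcal R_1(X)+2\mu\ln\mu.
\end{aligned}$$

The infimum over $(W,t)$ gives the lower bound in (1.2). ∎

Combining the lemma with (2.2), we obtain for $0<\mu<1$

$$-c\mu\ \le\ \mathcal R(X)-\mathcal R_\mu(X)\ \le\ \mu\big(2|\ln\mu|+(a_2-a_1)\|X\|_{L^1}\big).\tag{3.2}$$

Thus $\mathcal R_\mu\to\mathcal R$ pointwise, and indeed uniformly on bounded subsets of $L^1$.

## 4. Γ-Convergence of $\mathcal R_\mu$ to $\mathcal R$.

We use the sequential definition adopted in [7]. That is, $\mathcal R_\mu\xrightarrow{\Gamma}\mathcal R$ on $\mathcal X$ means that for every sequence $\mu_k\downarrow0$ and every $X\in\mathcal X$:

1. $\liminf_k\mathcal R_{\mu_k}(X_k)\ge\mathcal R(X)$ for all sequences $X_k\to X$ in $\mathcal X$.
2. $\limsup_k\mathcal R_{\mu_k}(X_k)\le\mathcal R(X)$ for some sequence $X_k\to X$ in $\mathcal X$.

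**Theorem 4.1.** *Suppose that every convergent sequence $X_k\to X$ in $\mathcal X$ satisfies*

$$\liminf_k\mathcal R(X_k)\ge\mathcal R(X)\qquad\text{and}\qquad\inf_k\mathcal R_1(X_k)>-\infty.\tag{4.1}$$

*Then $\mathcal R_\mu\xrightarrow{\Gamma}\mathcal R$ on $\mathcal X$. The hypothesis holds in each of the following cases.*

*(a) Convergence of a sequence in $\mathcal X$ implies weak convergence in $L^1$ to the same limit. This includes $L^p$, $1\le p\le\infty$, with the norm or weak topology, and $L^\infty$ with the weak-star topology.*

*(b) Each $\mathcal R_\mu$ is sequentially lower semicontinuous on $\mathcal X$.*

*Proof.* By the upper bound in (1.2), the constant sequence $X_k=X$ satisfies condition 2. If $X_k\to X$, the lower bound and (4.1) give

$$\liminf_k\mathcal R_{\mu_k}(X_k)\ge\liminf_k\Big[(1-\mu_k)\mathcal R(X_k)+\mu_k\inf_j\mathcal R_1(X_j)+2\mu_k\ln\mu_k\Big]\ge\mathcal R(X).$$

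This is condition 1.

In case (a), (4.1) holds because $\mathcal R$ is weakly lower semicontinuous and $\mathcal R_1(X_k)\ge\mathbb E[X_k]\to\mathbb E[X]$.

In case (b), the second part of (4.1) holds because $\mathcal R_1$ is finite and sequentially lower semicontinuous. For the first part, fix $\mu\in(0,1)$ and note that

$$\liminf_k\mathcal R(X_k)\ge\liminf_k\mathcal R_\mu(X_k)-c\mu\ge\mathcal R_\mu(X)-c\mu.$$

By (3.2), the right side tends to $\mathcal R(X)$ as $\mu\downarrow0$. ∎

The proof of the main theorem is now complete. The rest of this section concerns its scope. Multiplying $(X,W,t)$ by $\mu$ multiplies each $Y_i$ by $\mu$, so (3.1) gives $F_\mu(\mu X,\mu W,\mu t)=\mu F_1(X,W,t)$. Hence

$$\mathcal R_\mu(\mu X)=\mu\mathcal R_1(X).\tag{4.2}$$

In particular, it suffices to check (b) for one value of $\mu$.

**Proposition 4.2.** *If $\mathcal R_\mu\xrightarrow{\Gamma}\mathcal R$ on $\mathcal X$, then every convergent sequence $X_k\to X$ in $\mathcal X$ satisfies (4.1).*

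*Proof.* The first part follows from condition 1 and the bound $\mathcal R(X_k)\ge\mathcal R_{\mu_k}(X_k)-c\mu_k$.

If the second part fails, pass to a subsequence along which $0>\mathcal R_1(X_k)\downarrow-\infty$, and put $\mu_k:=-1/\mathcal R_1(X_k)$. Then $\mu_k\downarrow0$, and $\mu_kX_k\to0$ by continuity of scalar multiplication. By (4.2) and (2.2),

$$\mathcal R_{\mu_k}(\mu_kX_k)=-1<0=\mathcal R(0).$$

This contradicts condition 1. ∎

**Example 4.3.** Let $\Omega=(0,1)$ with Lebesgue measure, and let $\mathcal X$ be $L^1$ with the topology of convergence in probability. The sequence

$$X_k:=-\frac{e^{k^2}-1}{a_2-a_1}\,\mathbf 1_{(0,1/k)}$$

tends to $0$ in $\mathcal X$. Take $t=0$ and $W=a_1X_k+1\le1$. Then $Y_1=1$, while $Y_2$ equals $e^{k^2}$ on $(0,1/k)$ and $1$ elsewhere. Thus $\mathcal R_\mu(X_k)\le1-\mu k+\zeta(\mu)$. For $\mu_k=k^{-1/2}$ we get $\mathcal R_{\mu_k}(X_k)\to-\infty$, so Γ-convergence fails on $\mathcal X$.

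**Remark 4.4.** The same estimate handles the neighborhood definition of Γ-convergence in [4]. Suppose that $\mathcal R$ is lower semicontinuous and $\mathcal R_1$ is locally bounded below on $\mathcal X$. Both are then bounded below on every sufficiently small neighborhood $N$ of $X$, and (1.2) gives

$$\inf_N\mathcal R\le\liminf_k\inf_N\mathcal R_{\mu_k}\le\limsup_k\inf_N\mathcal R_{\mu_k}\le\mathcal R(X).$$

Taking the supremum over $N$ shows that the lower and upper Γ-limits equal $\mathcal R(X)$. The two hypotheses hold if $\mathcal X$ embeds continuously into $L^1$ with its weak topology. They also hold if each $\mathcal R_\mu$ is lower semicontinuous, since $\mathcal R=\sup_{0<\mu<1}(\mathcal R_\mu-c\mu)$.

**Remark 4.5.** We did not need monotonicity in $\mu$ [7, Cor. 6.3], but it too has a short proof. The functional $\mathcal R_1$ is convex because $F_1$ is jointly convex. For $X=0$, the constants $W,t$ solving $W+a_it=1/p_i$, $i=1,2$, give $F_1=0$. Hence $\mathcal R_1(0)=0$ by Lemma 3.1. For $0<\mu\le\eta$, convexity and (4.2) yield

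$$\mathcal R_\eta(X)=\eta\,\mathcal R_1\Big(\frac\mu\eta\cdot\frac X\mu\Big)\le\mu\,\mathcal R_1\Big(\frac X\mu\Big)=\mathcal R_\mu(X).$$

This is the usual argument for perspectives, cf. [3, Lem. 4.4]. For such dilations of risk measures, see [2].

## 5. Convergence of Minimizers.

We return to (1.1). Let $Z$ and $U$ be Banach spaces. Let $\mathcal Z_{\rm ad}\subset Z$ be nonempty, closed, and convex, and let $\wp:Z\to\mathbb R\cup\{+\infty\}$ be proper, closed, and convex. The random cost is $G(z)(\omega):=J(S(z)(\omega),\omega)$, where $S$ is the solution map of the PDE and $J:U\times\Omega\to\mathbb R$. The following conditions are contained in [7, Assumptions 4.1 and 4.2] with $p=1$.

**Assumption 5.1.** *For some $q\in[1,\infty]$:*

1. *For $z\in\mathcal Z_{\rm ad}$, the map $S(z):\Omega\to U$ is strongly measurable and $\|S(z)\|_U\le C\rho(\|z\|_Z)$. Here $0\le C\in L^q$ and the increasing function $\rho:[0,\infty)\to[0,\infty)$ do not depend on $z$.*
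2. *Weak convergence $z_k\rightharpoonup z$ in $\mathcal Z_{\rm ad}$ implies $S(z_k)(\omega)\rightharpoonup S(z)(\omega)$ in $U$ for a.a. $\omega$.*
3. *$J$ is measurable in $\omega$, and is continuous and convex in $u$ for a.a. $\omega$.*
4. *If $q<\infty$, then $|J(u,\omega)|\le a(\omega)+b\|u\|_U^q$ for some $a\in L^1$ and $b>0$. If $q=\infty$, then for each $r>0$ there is $\gamma_r\in L^1$ such that $|J(u,\omega)|\le\gamma_r(\omega)$ whenever $\|u\|_U\le r$.*

These conditions make $G(z)$ measurable. They also provide, for each bounded subset of $\mathcal Z_{\rm ad}$, one integrable function that dominates $|G(z)|$ for all $z$ in that subset.

The next result contains [7, Thm. 6.7]. It omits the complete continuity of $S$ assumed there, a possibility anticipated in [7, Rem. 6.8].

**Theorem 5.2.** *Let Assumption 5.1 hold and let $\mu_k\downarrow0$. Suppose that $z_k$ minimizes $f_k:=\mathcal R_{\mu_k}\circ G+\wp$ over $\mathcal Z_{\rm ad}$. Then every weak limit $z^\star$ of a subsequence of $\{z_k\}$ minimizes $f:=\mathcal R\circ G+\wp$ over $\mathcal Z_{\rm ad}$.*

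*Proof.* Relabel so that $z_k\rightharpoonup z^\star$. Then $\{z_k\}$ is bounded and $z^\star\in\mathcal Z_{\rm ad}$. For a.a. $\omega$, the function $J(\cdot,\omega)$ is weakly lower semicontinuous, so $\liminf_kG(z_k)\ge G(z^\star)$ a.e. The standard truncation

$$X_k:=\min\{G(z_k),G(z^\star)\}$$

therefore converges to $G(z^\star)$ a.e., and in $L^1$ by dominated convergence.

Since $a_1,a_2\ge0$, decreasing $X$ with $(W,t)$ fixed cannot decrease either $Y_i$. Hence $\mathcal R_{\mu_k}(X_k)\le\mathcal R_{\mu_k}(G(z_k))$.

Now let $z\in\mathcal Z_{\rm ad}$. Using (3.2), the minimality of $z_k$, Theorem 4.1(a), and the weak lower semicontinuity of $\wp$, we obtain

$$f(z)=\lim_kf_k(z)\ge\liminf_kf_k(z_k)\ge\liminf_k\mathcal R_{\mu_k}(X_k)+\liminf_k\wp(z_k)\ge f(z^\star).\qquad∎$$
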